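# A Short Proof of Superlinear Convergence for a Constraint-Reduced Semidefinite Optimization Algorithm under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park proved that a constraint-reduced predictor-corrector algorithm for semidefinite programming converges with Q-order at least $1+\min(\sigma,1/2)$ when a strictly complementary solution exists. Here $\sigma>0$ controls the accuracy of centering. That proof imports its main estimate from work of Potra and Sheng. We give a short, self-contained proof in which this estimate is replaced by an identity for idempotent matrices and one trace computation. We also prove the supporting results on the corrector step and on global convergence. With a tighter reduction criterion in the predictor step, the same argument gives Q-order at least $1+\min(\sigma,1)$.

**Keywords:** Semidefinite programming, Interior point methods, Constraint reduction, Strict complementarity, Local convergence.

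**AMS Classification:** 90C22, 65K05, 90C51

## 1 Introduction

An interior point method for block diagonal semidefinite programming (SDP) can save work by leaving some blocks out of its Schur complement matrix. Park and O'Leary [1] gave criteria under which this *constraint reduction* preserves polynomial convergence. Park [2] changed the criteria and repeated the corrector step until the relative distance to the central path is at most $\tau^\sigma$, where $\tau$ is the path parameter. The main theorem of that paper [2, Theorem 4.2] states that, under strict complementarity,

$$\tau_{k+1}=O\big(\tau_k^{1+\min(\sigma,1/2)}\big).$$

This paper gives a simpler proof of that theorem, for the same algorithm and with no additional hypothesis.

Kojima, Shida, and Shindoh [3] obtained superlinear convergence from repeated corrector steps, assuming strict complementarity and nondegeneracy. Potra and Sheng [4, 5] gave a sufficient condition for superlinear convergence and removed the nondegeneracy assumption. Luo, Sturm, and Zhang [6] treated a feasible symmetric method by studying how the central path approaches the analytic center of the optimal set. Lu and Monteiro [7] derived error bounds and a criterion for superlinear convergence in a study of the analyticity of weighted paths. More recent work concerns semidefinite feasibility problems [8] and, under a regularity condition, higher-order methods without strict complementarity [9].

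The proof in [2] quotes blockwise estimates for six matrices, $X$, $Z$, $X^{\pm1/2}$, and $Z^{\pm1/2}$, from [4]. It then introduces an auxiliary nonlinear minimization problem. The decisive bound on the value of that problem is quoted from the report [10], and global convergence comes from the analysis of Park and O'Leary.

Our proof uses none of these results and needs no information about the limit of the central path. We project the iterate onto an affine space of complementary pairs and scale the projection to obtain matrices $G$ and $H$. Up to a small error, $G+H-I$ is positive semidefinite by an algebraic identity, and it has trace zero by primal-dual orthogonality. Hence $G+H$ is close to $I$, and the convergence rate follows from the Pythagorean theorem.

This argument, Lemma 4.5, is the step that we believe to be new, although we know [10] only through its use in [2]. The other ingredients have earlier sources. The affine space, and the comparison of the predictor with one of its points, are due to Potra and Sheng [4] and were adapted to constraint reduction in [2]. Linear error bounds are used in a similar way in [6]. Section 4.1 condenses standard arguments from [1, 2, 4, 11]. The expression $I+(F-F^T)(F-F^T)^T$ for an idempotent $F$ is classical in operator theory [12].

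Sect. 2 fixes the problem and notation, and Sect. 3 describes the algorithm. Sect. 4 proves global and superlinear convergence, and Sect. 5 concludes. Two routine lemmas are proved in the Appendix.

## 2 Block-constrained Semidefinite Programming

Table 1 collects our notation. We consider the pair

$$\text{Primal SDP:}\qquad \min_X\ C\bullet X\quad\text{s.t. } \mathcal AX=b,\quad X\succeq0, \tag{1}$$

$$\text{Dual SDP:}\qquad \max_{y,Z}\ b^Ty\quad\text{s.t. } \mathcal A^*y+Z=C,\quad Z\succeq0. \tag{2}$$

The matrices $C,A_1,\dots,A_m\in\mathcal S^n$ and all iterates share one block diagonal structure.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$ | Real symmetric $n\times n$ matrices |
| $A\bullet B$ | $\operatorname{tr}(AB^T)$ |
| $\mathcal AX$, $\ \mathcal A^*y$ | $(A_i\bullet X)_{i=1}^m$, $\ \sum_i y_iA_i$ |
| $\operatorname{symm}(A)$ | $(A+A^T)/2$ |
| $\Vert A\Vert$ | Frobenius norm |
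| $\Vert(A,B)\Vert$ | $(\Vert A\Vert^2+\Vert B\Vert^2)^{1/2}$ |

Define

$$\mathcal L=\ker\mathcal A\times\operatorname{range}\mathcal A^*,\qquad \mathcal F_0=\{(X,Z)\in\mathcal S^n\times\mathcal S^n:\ \mathcal AX=b,\ C-Z\in\operatorname{range}\mathcal A^*\}.$$

The two components of any pair in $\mathcal L$ are orthogonal, and the difference of two pairs in $\mathcal F_0$ lies in $\mathcal L$. A *solution* is a pair $(X^*,Z^*)\in\mathcal F_0$ with $X^*,Z^*\succeq0$ and $X^*Z^*=0$.

**Assumption 2.1.** *The matrices $A_i$ are linearly independent, and a solution exists.*

We assume this throughout. Both parts hold in [2], where the algorithm requires a nonsingular Schur complement matrix and the Slater condition is assumed.

## 3 Constraint-reduced SDP Method

### 3.1 Constraint-reduced HKM Direction

Choose a set of *active* blocks and write $A_i=\widehat A_i+\widetilde A_i$, where $\widehat A_i$ keeps the active blocks and is zero elsewhere. Given $X,Z\succ0$, right-hand sides $r_p,R_d$, and a target $\overline\mu$, the direction of [1, 2] is defined by

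$$\begin{gathered}\mathcal A\Delta X=r_p,\qquad \Delta Z=R_d-\mathcal A^*\Delta y,\\ \Delta X=\overline\mu Z^{-1}-X-\operatorname{symm}\Big(X\big(R_d-\textstyle\sum_i\Delta y_i\widehat A_i\big)Z^{-1}\Big).\end{gathered} \tag{3}$$

This is a linear system for $\Delta y$ with matrix $\widehat M_{ij}=\widehat A_i\bullet(X\widehat A_jZ^{-1})$. The active set must make $\widehat M$ nonsingular. Eliminating $R_d$ gives

$$\Delta X+\operatorname{symm}(X\Delta ZZ^{-1})=\overline\mu Z^{-1}-X-\Delta X_\epsilon, \tag{4}$$

where $\Delta X_\epsilon=\operatorname{symm}\big(X\sum_i\Delta y_i\widetilde A_iZ^{-1}\big)$.

We work in scaled variables. At the current point $(X,Z)$ and parameter $\tau>0$, let

$$\Sigma(X',Z')=\big(\tau^{-1}Z^{1/2}X'Z^{1/2},\ Z^{-1/2}Z'Z^{-1/2}\big),$$

and put

$$(V,I)=\Sigma(X,Z),\qquad (U,W)=\Sigma(\Delta X,\Delta Z),\qquad E=\tau^{-1}Z^{1/2}\Delta X_\epsilon Z^{1/2},$$

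$$\gamma=\|V-I\|,\qquad \delta=\|UW\|,\qquad \delta_\epsilon=\|E\|,\qquad \nu=\overline\mu/\tau.$$

Equation (4) becomes

$$U+\operatorname{symm}(VW)=\nu I-V-E, \tag{5}$$

and therefore

$$\|U+W+V-\nu I\|\le\delta_\epsilon+\gamma\|W\|. \tag{6}$$

The map $\Sigma$ divides the inner product of the two components of a pair by $\tau$. Thus the Pythagorean theorem gives

$$\|(U',W')\|=\|U'+W'\|\qquad\text{for all }(U',W')\in\Sigma(\mathcal L). \tag{7}$$

### 3.2 Constraint-reduced Algorithm

The neighborhoods of the central path are

$$\mathcal N(a,\tau)=\{(X,Z):\ X,Z\succ0,\ \|Z^{1/2}XZ^{1/2}-\tau I\|\le a\tau\}.$$

Fix parameters

$$0<\alpha<\beta<\tfrac12,\qquad 0<\omega<\tfrac12,\qquad 0<\zeta<\tfrac1\beta-2,\qquad \sigma>0,\qquad C_\epsilon>0. \tag{8}$$

Every choice allowed in [2] satisfies (8). The active sets are restricted as follows.

**Condition 3.1** (Predictor step)**.** $\ \delta_\epsilon\le\min\big(\omega\|U\|,\ C_\epsilon\max(\gamma,\sqrt\tau)\big)$.

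**Condition 3.2** (Corrector step)**.** $\ \delta_\epsilon\le\zeta\gamma^2$.

These are Conditions 4.1 and 4.2 of [2], with equality allowed in the second. The factor $1-\overline\theta$ appearing there is absent because we scale the corrector with the updated parameter. Both conditions can always be met. Indeed, if all blocks are active, then $E=0$ and $\widehat M$ is the Gram matrix of the independent matrices $X^{1/2}A_iZ^{-1/2}$.

For a predictor direction, let $\widehat\theta$ be the unique root in $(0,1]$ of

$$\delta\,\widehat\theta^{\,2}+\delta_\epsilon\widehat\theta=(\beta-\alpha)(1-\widehat\theta). \tag{9}$$

Solving this equation gives [2, (19)]. Let $\breve\theta$ be the largest $\theta\in[0,1]$ such that $(X+t\Delta X,Z+t\Delta Z)\in\mathcal N(\beta,(1-t)\tau)$ for all $0\le t<\theta$.

---

**Algorithm SDP:ReducedLocal** (Park [2])

Start from any $(X^0,y^0,Z^0)$ and $\tau_0>0$ with $(X^0,Z^0)\in\mathcal N(\alpha,\tau_0)$. For $k=0,1,\dots$:

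(a) **Predictor step.** At $(X^k,y^k,Z^k)$, set $\tau=\tau_k$ and $\overline\mu=0$. Solve (3) with the residuals $r_p^k=b-\mathcal AX^k$ and $R_d^k=C-Z^k-\mathcal A^*y^k$, subject to Condition 3.1. Take a step of any length $\overline\theta_k\in[\widehat\theta,\breve\theta]$. Stop if $\overline\theta_k=1$. Otherwise set $\tau_{k+1}=(1-\overline\theta_k)\tau_k$.

(b) **Corrector step.** Set $\tau=\overline\mu=\tau_{k+1}$. Solve (3) at the current point with $r_p=0$ and $R_d=0$, subject to Condition 3.2, and take a full step. Repeat until the point lies in $\mathcal N(\min(\tau^\sigma,\alpha),\tau)$. Call it $(X^{k+1},y^{k+1},Z^{k+1})$.

---

We omit the stopping tolerance in order to study the whole sequence.

## 4 Polynomial and Superlinear Convergence

### 4.1 Polynomial Convergence

The first two lemmas show that the algorithm is well defined.

**Lemma 4.1** (Effect of One Step)**.** *Let $\nu\in\{0,1\}$ and $\theta\in[0,1]$, and put*

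$$c_t=1-t+t\nu,\qquad g_t=(1-t)\gamma+t\delta_\epsilon+t^2\delta.$$

*If $g_t<c_t$ for all $t\in[0,\theta]$, then $(X+\theta\Delta X,Z+\theta\Delta Z)\in\mathcal N(g_\theta/c_\theta,\,c_\theta\tau)$.*

*Proof.* See Appendix. □

**Lemma 4.2** (Predictor and Corrector Steps)**.**

*(a) A predictor step with $\gamma\le\alpha$ has $\widehat\theta\le\breve\theta$. It ends in $\mathcal N(\beta,\tau_{k+1})$ if $\overline\theta_k<1$, and at a solution if $\overline\theta_k=1$.*

*(b) A corrector step with $\gamma\le\beta$ ends in $\mathcal N((\zeta+2)\gamma^2,\tau)$.*

*Proof.* See Appendix. □

By (8), $\lambda=(\zeta+2)\beta<1$. After $q$ corrector steps we thus have $(\zeta+2)\gamma\le\lambda^{2^q}$. Each corrector loop is therefore finite, with $O(\log\log\tau_{k+1}^{-\sigma})$ steps as $\tau_{k+1}\to0$.

In the rest of Sect. 4, unindexed quantities refer to the $k$-th predictor step, and $\psi=\tau/\tau_0\in(0,1]$. A predictor step multiplies the residuals by $1-\overline\theta_k$, and a corrector step preserves them. Hence

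$$r_p^k=\psi r_p^0,\qquad R_d^k=\psi R_d^0. \tag{10}$$

By (10) and (3), every $(X',Z')\in\mathcal F_0$ satisfies

$$(X-X',\,Z-Z')-\psi\,(X^0-X',\,Z^0-Z')\in\mathcal L, \tag{11}$$

$$(X+\Delta X-X',\ Z+\Delta Z-Z')\in\mathcal L. \tag{12}$$

Since $\gamma\le\alpha<1/2$, we have $\frac12I\preceq V\preceq\frac32I$, so

$$\tau Z^{-1}\preceq2X,\qquad \tfrac12n\tau\le X\bullet Z\le\tfrac32n\tau. \tag{13}$$

Fix a solution $(X^*,Z^*)$ and a number $\kappa\ge1$ with $X^*\preceq\kappa X^0$ and $Z^*\preceq\kappa Z^0$.

**Lemma 4.3** (Global Bounds)**.** *At every predictor step,*

$$X\bullet Z^0+X^0\bullet Z\le5\kappa n\tau_0,\qquad X\bullet Z^*+X^*\bullet Z\le5\kappa^2n\tau,\qquad \|(U,W)\|\le142\kappa^2n.$$

*Proof.* Let $(X_\psi,Z_\psi)=\psi(X^0,Z^0)+(1-\psi)(X^*,Z^*)$. By (11), $(X-X_\psi)\bullet(Z-Z_\psi)=0$. Using $X^*\bullet Z^*=0$ and (13),

$$X\bullet Z_\psi+X_\psi\bullet Z=X\bullet Z+X_\psi\bullet Z_\psi\le\tfrac32n\tau+2\kappa\psi\,X^0\bullet Z^0\le5\kappa n\tau.$$

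The first two bounds follow because $X_\psi\succeq\psi X^0$ and $X_\psi\succeq X^*/\kappa$, and likewise for $Z_\psi$.

Next let $(S,T)=\psi\,\Sigma(X^0-X^*,Z^0-Z^*)$. The norm of a positive semidefinite matrix is at most its trace, so (13) and the first bound give

$$\|S\|+\|T\|\le\frac{(X^0+X^*)\bullet Z+(Z^0+Z^*)\bullet\tau Z^{-1}}{\tau_0}\le20\kappa^2n.$$

Subtracting (11) from (12) shows that $(U+S,W+T)\in\Sigma(\mathcal L)$. Put $D=\|(U,W)\|$, and note that $\delta_\epsilon+\gamma\|W\|\le\frac12(\|U\|+\|W\|)\le D/\sqrt2$. By (7) and (6),

$$D\le\|U+W\|+2(\|S\|+\|T\|)\le\tfrac32\sqrt n+D/\sqrt2+40\kappa^2n.$$

This gives the third bound. □

**Theorem 4.1** (Polynomial Global Convergence)**.** *Under Assumption 2.1, $\overline\theta_k\ge(\beta-\alpha)/(150\kappa^2n)$. Let $\epsilon_k=\max(X^k\bullet Z^k,\|r_p^k\|,\|R_d^k\|)$. For $0<\epsilon<\epsilon_0$, the algorithm finds a solution or reaches $\epsilon_k\le\epsilon$ within*

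$$\Big\lceil\frac{150\kappa^2n}{\beta-\alpha}\ln\frac{3\epsilon_0}{\epsilon}\Big\rceil$$

*outer iterations.*

*Proof.* Let $s=\widehat\theta\,\|(U,W)\|$. By (9), $(\beta-\alpha)(1-\widehat\theta)\le\min\big(1,\tfrac12(s^2+s)\big)\le s$. Lemma 4.3 now bounds $\widehat\theta$ from below as claimed. The iteration count follows because $\epsilon_k\le3\epsilon_0\tau_k/\tau_0$ by (10) and (13). □

For the customary start $X^0=Z^0=\rho I$ with $X^*,Z^*\preceq\rho I$, we can take $\kappa=1$. This gives the $O(n\ln(\epsilon_0/\epsilon))$ bound of [2, Theorem 4.1].

### 4.2 Superlinear Convergence

**Assumption 4.1** (Strict Complementarity)**.** *Some solution satisfies $X^*+Z^*\succ0$.*

We use this solution from now on. The notation $A=O(a)$ means $\|A\|\le ca$, where $c$ may depend on the problem, the parameters, and the starting point, but not on $k$.

Let $P$ and $Q$ be the orthogonal projectors onto the ranges of $X^*$ and $Z^*$. Then $PQ=0$, and Assumption 4.1 gives $P+Q=I$. Following [4], consider the affine space

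$$\mathcal M=\{(X',Z')\in\mathcal F_0:\ X'Q=0,\ Z'P=0\},$$

which contains $(X^*,Z^*)$. Let $(\breve X,\breve Z)$ be the orthogonal projection of $(X,Z)$ onto $\mathcal M$. Its components need not be positive semidefinite. Put

$$d=\|(X-\breve X,\,Z-\breve Z)\|,\qquad \xi=\gamma+\tau+d,\qquad (G,H)=\Sigma(\breve X,\breve Z).$$

Lemma 4.4 records direct consequences of the global bounds. Lemma 4.5 is the main step, and Lemma 4.6 converts it into a bound on the step length.

**Lemma 4.4** (Asymptotic Bounds)**.** *Under Assumption 4.1, the matrices $X,Z,W$ are $O(1)$, and*

$$Z^{-1/2}=O(\tau^{-1/2}),\quad Z^{1/2}P=O(\sqrt\tau),\quad X^{1/2}Q=O(\sqrt\tau),\quad Z^{-1/2}Q=O(1), \tag{14}$$

$$d=O(\tau+\|XQ\|+\|ZP\|)=O(\sqrt\tau). \tag{15}$$

*Proof.* Lemma 4.3 bounds $X,Z,W$, and then (13) bounds $Z^{-1/2}$. Since $P\preceq cX^*$ and $Q\preceq cZ^*$ for some constant $c$, Lemma 4.3 also gives

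$$\|Z^{1/2}P\|^2+\|X^{1/2}Q\|^2=Z\bullet P+X\bullet Q=O(\tau).$$

By (13), $\|Z^{-1/2}Q\|^2=Z^{-1}\bullet Q\le2X\bullet Q/\tau=O(1)$.

The set $\mathcal M$ is the solution set of a fixed, consistent linear system. The distance from a point to $\mathcal M$ is therefore at most a constant times its residual in that system, as one sees by applying the pseudoinverse. Together with (10) and (14), this proves (15). □

**Lemma 4.5** (Approximate Decomposition of the Identity)**.** *Under Assumption 4.1, the matrices $G,H$ are $O(1)$, and*

$$GH=HG=0,\qquad G+H=I+O(\xi).$$

*Proof.* By the definition of $\mathcal M$ and symmetry, $\breve X=P\breve XP$ and $\breve Z=Q\breve ZQ$. Hence $GH=HG=0$.

Let $F=Z^{1/2}PZ^{-1/2}$. Then $F^2=F$ and $I-F=Z^{1/2}QZ^{-1/2}$, and $F=O(1)$ by (14). Using (14) again,

$$\begin{aligned}G-FVF^T&=\tau^{-1}(Z^{1/2}P)(\breve X-X)(PZ^{1/2})=O(d),\\ H-(I-F)^T(I-F)&=(Z^{-1/2}Q)(\breve Z-Z)(QZ^{-1/2})=O(d).\end{aligned}$$

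In particular, $G$ and $H$ are bounded. Put $K=F-F^T$. Since $F^2=F$,

$$FF^T+(I-F)^T(I-F)=I+FF^T+F^TF-F-F^T=I+KK^T.$$

As $V=I+O(\gamma)$, we obtain

$$G+H-I=KK^T+O(\xi). \tag{16}$$

Now apply (11) with $(X',Z')=(\breve X,\breve Z)$, which is bounded by Lemma 4.4. It says that $X-\breve X+O(\tau)$ is orthogonal to $Z-\breve Z+O(\tau)$. Thus

$$(V-G)\bullet(I-H)=\tau^{-1}(X-\breve X)\bullet(Z-\breve Z)=O(d+\tau).$$

Replacing $V$ by $I$ and using $GH=0$ gives $\operatorname{tr}(I-G-H)=O(\xi)$. Taking the trace of (16) now yields

$$\|K\|^2=O(\xi). \tag{17}$$

Hence the right-hand side of (16) is $O(\xi)$. □

**Lemma 4.6** (Step Length)**.** *Under Assumption 4.1, $1-\overline\theta_k=O(\xi+\delta_\epsilon)$.*

*Proof.* By (12), the pair $(U',W')=(V+U-G,\ I+W-H)$ lies in $\Sigma(\mathcal L)$. By (7), (6) with $\nu=0$, and Lemma 4.5,

$$\|(U',W')\|=\|(U+W+V)+(I-G-H)\|=O(\xi+\delta_\epsilon).$$

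Consequently $U+H=U'+(G+H-V)$ and $W+G=W'+(G+H-I)$ are both $O(\xi+\delta_\epsilon)$. Since $HG=0$ and $W,H$ are bounded,

$$UW=(U+H)W-H(W+G)=O(\xi+\delta_\epsilon).$$

This bounds $\delta$, and (9) gives $1-\overline\theta_k\le1-\widehat\theta\le(\delta+\delta_\epsilon)/(\beta-\alpha)$. □

**Theorem 4.2** (Superlinear Convergence; Park [2, Theorem 4.2])**.** *Under Assumptions 2.1 and 4.1, either Algorithm SDP:ReducedLocal stops at a solution, or $\tau_k\to0$ and*

$$\tau_{k+1}=O\big(\tau_k^{1+\min(\sigma,1/2)}\big).$$

*In the latter case, the duality gap $X^k\bullet Z^k$ and the error $\epsilon_k$ also converge to zero with Q-order at least $1+\min(\sigma,1/2)$.*

*Proof.* If the algorithm does not stop, then $\tau_k\to0$ by Theorem 4.1. For $k\ge1$, the corrector loop ensures $\gamma\le\tau^\sigma$. Lemma 4.6, (15), and Condition 3.1 give

$$\tau_{k+1}/\tau_k=1-\overline\theta_k=O(\gamma+\sqrt\tau)=O\big(\tau_k^{\min(\sigma,1/2)}\big).$$

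By (10) and (13), both $X^k\bullet Z^k$ and $\epsilon_k$ lie between positive constant multiples of $\tau_k$. □

This completes the proof of the main theorem. Estimate (17) also gives a better rate when the predictor is computed more accurately.

**Corollary 4.1** (Tighter Predictor Criterion)**.** *Under Assumptions 2.1 and 4.1, suppose that every predictor step also satisfies $\delta_\epsilon\le C_\epsilon\max(\gamma,\tau)$. Then Theorem 4.2 holds with Q-order at least $1+\min(\sigma,1)$.*

*Proof.* Multiplying out and using $PQ=0$ gives

$$QZP=(QZ^{1/2})K(Z^{1/2}P),\qquad PXQ=\tau(PZ^{-1/2})(V-I+K)(Z^{-1/2}Q).$$

Both matrices are $O(\sqrt{\tau\xi})$ by (14), (17), and $\gamma\le\sqrt\xi$. Also, $PZP$ and $QXQ$ are $O(\tau)$ by (14). Since $\tau\le\xi$, the first estimate in (15) gives $d\le c\sqrt{\tau\xi}$ for some constant $c$. Therefore

$$\xi=\gamma+\tau+d\le\gamma+\tau+\tfrac12\xi+\tfrac12c^2\tau,$$

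so $\xi=O(\gamma+\tau)$. Lemma 4.6 now gives $1-\overline\theta_k=O(\tau_k^{\min(\sigma,1)})$. □

In particular, under these assumptions, convergence is Q-quadratic if $\sigma\ge1$ and blocks are dropped only in corrector steps.

## 5 Conclusions

We reproved the superlinear convergence of Park's algorithm under strict complementarity, using only elementary matrix algebra. The local analysis rests on one observation: $G+H-I$ is nearly positive semidefinite and has nearly zero trace, so it is small.

The convergence estimates use constraint reduction only through the norm of $E$ in (5). They therefore apply to any other symmetric error in that equation which obeys Conditions 3.1 and 3.2, provided that the two feasibility equations in (3) hold exactly.

## A Appendix: Proofs

*Proof of Lemma 4.1.* The argument follows Monteiro [11]. For $t\in[0,\theta]$, write $X_t=X+t\Delta X$, $Z_t=Z+t\Delta Z$, and

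$$B_t=\tau^{-1}Z^{1/2}X_tZ_tZ^{-1/2}-c_tI=(V+tU)(I+tW)-c_tI.$$

By (5),

$$\operatorname{symm}(B_t)=(1-t)(V-I)-tE+t^2\operatorname{symm}(UW),$$

which has norm at most $g_t<c_t$. Thus $B_t+c_tI$ has a positive definite symmetric part and is nonsingular. So $X_t$ and $Z_t$ are nonsingular on $[0,\theta]$, and they remain positive definite by continuity.

The symmetric matrix $\tau^{-1}Z_t^{1/2}X_tZ_t^{1/2}-c_tI$ is similar to $B_t$. Its squared norm therefore equals

$$\operatorname{tr}(B_t^2)=\|\operatorname{symm}(B_t)\|^2-\|B_t-\operatorname{symm}(B_t)\|^2\le g_t^2.$$

Taking $t=\theta$ proves the lemma. □

*Proof of Lemma 4.2.* (a) For $t<\widehat\theta$, equation (9) and $\gamma\le\alpha$ give $g_t\le\beta(1-t)=\beta c_t$. Hence $\widehat\theta\le\breve\theta$ by Lemma 4.1. By continuity, the new point $(\overline X,\overline Z)$ has positive semidefinite components and satisfies

$$\|\overline Z^{1/2}\overline X\,\overline Z^{1/2}-(1-\overline\theta_k)\tau I\|\le\beta(1-\overline\theta_k)\tau.$$

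If $\overline\theta_k<1$, this forces both components to be positive definite. If $\overline\theta_k=1$, it gives $\overline X\,\overline Z=0$, and $(\overline X,\overline Z)\in\mathcal F_0$ by (3).

(b) Here $\nu=1$ and $(\Delta X,\Delta Z)\in\mathcal L$. By (7), (6), and Condition 3.2, the number $D=\|(U,W)\|$ satisfies

$$D\le\gamma+\zeta\gamma^2+\gamma D.$$

Since $(\zeta+2)\gamma<1$, we get $(1-\gamma)D\le\gamma(2-2\gamma)$. Thus $D\le2\gamma$ and $\delta\le D^2/2\le2\gamma^2$. For $t\in[0,1]$ it follows that

$$g_t\le(1-t)\gamma+t(\zeta+2)\gamma^2\le\gamma<1=c_t.$$

Lemma 4.1 with $\theta=1$ completes the proof. □

## References

[1] Park, S., O'Leary, D.P.: A polynomial time constraint-reduced algorithm for semidefinite optimization problems. J. Opt. Theory Appl. (2015)

[2] Park, S.: A constraint-reduced algorithm for semidefinite optimization problems with superlinear convergence. Manuscript, February 14, 2016

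[3] Kojima, M., Shida, M., Shindoh, S.: Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. Math. Prog. **80**(2), 129–160 (1998)

[4] Potra, F.A., Sheng, R.: A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming. SIAM J. Opt. **8**(4), 1007–1028 (1998)

[5] Potra, F.A., Sheng, R.: Superlinear convergence of interior-point algorithms for semidefinite programming. J. Opt. Theory Appl. **99**(1), 103–119 (1998)

[6] Luo, Z.-Q., Sturm, J.F., Zhang, S.: Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. SIAM J. Opt. **8**(1), 59–81 (1998)

[7] Lu, Z., Monteiro, R.D.C.: Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$. Preprint, Optimization Online (2003)

[8] Sim, C.-K.: Superlinear convergence of an interior point algorithm on linear semi-definite feasibility problems. arXiv:2211.08215 (2022, revised 2024)

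[9] Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T.: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080 (2026)

[10] Potra, F.A., Sheng, R.: Superlinear convergence of a predictor-corrector method for semidefinite programming without shrinking central path neighborhood. Tech. Rep. 91, Reports on Computational Mathematics, Department of Mathematics, Univ. of Iowa (1996)

[11] Monteiro, R.D.C.: Primal-dual path-following algorithms for semidefinite programming. SIAM J. Opt. **7**(3), 663–678 (1997)

[12] Kaplansky, I.: Rings of Operators. W.A. Benjamin, New York (1968)
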